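\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Finite-time Guarantees for Byzantine-Resilient Distributed State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the estimation of a vector parameter from noisy measurements in a network with Byzantine agents. Su and Shahrampour showed that local gradient steps followed by coordinate-wise trimmed means converge almost surely, and gave finite-time error bounds for complete and incomplete networks. We prove both results by one short, self-contained argument. The errors are dominated by the iterates of a single deterministic monotone map, so no products of adversary-dependent matrices have to be analyzed. Our bounds are stronger than the original ones: the covariance term disappears, and the rate does not depend on the number of reduced graphs. For incomplete networks, the printed inequality follows once the number of iterations reaches the number of good agents. We show that it can be false at every earlier iteration, and prove its corrected form there.
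\end{abstract}

\section{Introduction}
In distributed state estimation, each agent takes noisy and partial measurements of an unknown vector $\theta^*\in\R^d$ and relies on its neighbors for the missing information. This reliance is dangerous when some neighbors are \emph{Byzantine}, that is, free to send anything to anyone.

Su and Shahrampour \cite{SS} proposed a simple defense. Each agent takes a gradient step on its own data and then computes a trimmed mean of the values in its neighborhood, one coordinate at a time. Their main results are almost sure convergence and a high-probability bound, first for complete networks \cite[Theorem 1]{SS} and then for incomplete ones \cite[Theorem 3]{SS}.

Their proof rewrites each trimmed mean as a convex combination of good values. The weights depend on the agent, the coordinate, the time, the noise and the adversary. On incomplete networks this leads to products of random substochastic matrices. These are controlled by finding a reduced graph that recurs often, and then following the errors between its occurrences through a three-part argument with several cases.

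\subsection{Our Contributions}
We replace the exact representation of the trimmed mean by an upper bound that is the same at every iteration. The proof has three ingredients.
\begin{itemize}
\item \emph{Comparison.} If $b$ values are trimmed at each end, the result is at most the mean of the good values with their $b$ smallest removed. This bound defines a fixed monotone sublinear map $T$ that dominates the error dynamics. It replaces both weight lemmas \cite[Lemmas 1 and 4]{SS}, the second of which is imported from \cite{V}.
\item \emph{Contraction.} On a complete network, $T$ contracts by assumption. On an incomplete network, each application of $T$ spreads the contraction to one more agent. This single induction replaces the analysis of matrix products in \cite[Claim 1]{SS}.
\item \emph{Noise.} One exponential moment gives both the finite-time bound and almost sure convergence. It replaces the separate arguments based on the strong law and on McDiarmid's inequality \cite[Lemmas 2 and 3]{SS}.
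\end{itemize}
No result of \cite{SS} or of consensus theory is used, and the concentration inequality we need is proved in full.

\subsection{Related Literature}
The model, the algorithm, the assumptions and the one-step error decomposition come from \cite{SS}, which contains the only proof of these theorems known to us. Later work on adversarial linear estimation, such as \cite{GV,Roy}, analyzes other algorithms.

Comparing the order statistics of a corrupted sample with those of its good part is a known device; see Xie et al.\ \cite[Lemma 2]{XKG}. Sharma et al.\ \cite[Section 4.2]{SPK} recently used it to bound the error of a trimmed mean by the sum of all good absolute errors divided by the number of retained values. We need a bound that omits $b$ good values and is itself an average, so that it can be iterated without loss on an incomplete network.

The idea that a strict improvement passes to any agent with $b+1$ improved neighbors is taken from the consensus analysis of Vaidya et al.\ \cite{VTL}. It also appears in the leader-follower analysis of Usevitch and Panagou \cite{UP}. Mitra and Sundaram \cite{MS} use similar layerings for resilient observers and relate them to bootstrap percolation. These works treat noiseless dynamics. We apply the idea to $T$, whose subadditivity then takes care of the noise.

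Monotone maps that contract after finitely many steps are standard in dynamic programming \cite{D}. Our noise estimate uses the hyperbolic cosine of the norm, as in Pinelis \cite{P}, together with the chord bound of Hoeffding \cite{H}. What we add is the reduction of the noisy adversarial dynamics to the map $T$, and the resulting proof.

\section{Problem Formulation}

\subsection{Network Model}
The agents form a directed graph $(\mathcal V,\mathcal E)$ on $n\ge2$ nodes, and $\mathcal N_i$ is the set of in-neighbors of $i$. A fixed set $\mathcal A$ of at most $b$ agents is faulty. Write
\[
\G=\mathcal V\setminus\mathcal A,\qquad \phi=|\G|,\qquad \G_i=(\mathcal N_i\cup\{i\})\cap\G .
\]
The algorithm is defined only if $|\mathcal N_i\cup\{i\}|\ge 2b+1$ for each good agent $i$, so we assume this throughout. It follows that $|\G_i|\ge b+1$. Also $\phi\ge2$, since $\phi=n$ when $b=0$ and $\phi\ge b+1$ otherwise.

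\subsection{Observation Model}
At time $t\ge1$, a good agent $j$ observes $y_j(t)=H_j\theta^*+w_j(t)$. For each $j$, the vectors $w_j(t)$ are i.i.d.\ with mean zero and covariance $\Sigma_j$, and $\|w_j(t)\|_2\le C$ almost surely for a constant $C>0$. With $e_k$ the $k$-th standard basis vector, put
\[
a_{jk}=\|(I-H_j^\top H_j)e_k\|_1,\qquad
C_0=\max_{j\in\G}\|H_j\|_2,\qquad
\kappa=\min\{C_0,\sqrt2\}.
\]
The noise enters the analysis through
\[
\bar w_j(t)=\frac1t\sum_{r=1}^t w_j(r),\qquad W(t)=\max_{j\in\G}\|\bar w_j(t)\|_2 .
\]

\subsection{Fault Model}
Faulty agents know the whole system, may collude, and may send different arbitrary vectors to different recipients. Each guarantee below holds on an event determined by the noise alone, and so holds for all their strategies at once.

\section{Byzantine-Resilient State Estimation}

\subsection{Algorithm}
In the algorithm of \cite{SS}, a good agent $i$ starts from an arbitrary $x_i(0)\in\R^d$ and does the following at each time $t\ge1$.
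\begin{itemize}
\item It takes a unit gradient step on its empirical least-squares loss:
\[
z_i(t)=x_i(t-1)-H_i^\top\Big(H_ix_i(t-1)-\frac1t\sum_{r=1}^t y_i(r)\Big).
\]
\item It sends $z_i(t)$ to its out-neighbors and collects one vector from each member of $\mathcal N_i\cup\{i\}$, its own being $z_i(t)$.
\item In each coordinate $k$, it drops the $b$ largest and the $b$ smallest collected values. The mean of the rest is $x_i^k(t)$.
\end{itemize}
Let $E_i(t)=\|x_i(t)-\theta^*\|_\infty$ and $E(t)=\max_{i\in\G}E_i(t)$. For $t\ge1$, $\epsilon>0$ and $\lambda\in[0,1)$, define
\[
p(\lambda,t,\epsilon)=\phi\exp\Big(-\frac{\epsilon^2(1-\lambda)^2t}{8C^2}\Big).
\]
Both finite-time statements of \cite{SS} say that, for a specified $\lambda$,
\begin{equation}\label{eq:target}
E(t)\le\lambda^tE(0)+C_0\Big(\sum_{j\in\G}\sqrt{\operatorname{trace}\Sigma_j}\Big)\sum_{m=1}^{t-1}\frac{\lambda^m}{\sqrt{t-m}}+\phi\epsilon
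\end{equation}
with probability at least $1-p(\lambda,t,\epsilon)$. We will replace the last two terms together by $\sqrt2\kappa\epsilon$. This is an improvement because $\sqrt2\kappa\le2\le\phi$.

\subsection{A Comparison Map}
For $i\in\G$ and $v\in\R^{\G}$, let
\[
U_i(v)=\max\Big\{\frac1{|B|}\sum_{j\in B}v_j\;:\;B\subseteq\G_i,\ |B|=|\G_i|-b\Big\}.
\]
This is the mean of $(v_j)_{j\in\G_i}$ after its $b$ smallest entries are removed. The first lemma eliminates the adversary from the analysis.

\begin{lemma}\label{lem:trim}
For all $i\in\G$, all coordinates $k$ and all $t\ge1$,
\[
|x_i^k(t)-\theta_k^*|\le U_i\Big(\big(|z_j^k(t)-\theta^*_k|\big)_{j\in\G}\Big).
\]
\end{lemma}

Define $T:[0,\infty)^{\G}\to[0,\infty)^{\G}$ by
\[
(Tv)_i=\max_{1\le k\le d}U_i\big((a_{jk}v_j)_{j\in\G}\big).
\]
Vector inequalities are entrywise, and $\one$ is the all-ones vector. Each entry of $Tv$ is a maximum of linear forms with nonnegative coefficients. Therefore
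\begin{equation}\label{eq:sublinear}
u\le v\ \Rightarrow\ Tu\le Tv,\qquad T(u+v)\le Tu+Tv,\qquad T(cv)=c\,Tv\quad(c\ge0).
\end{equation}
Each $U_i$ has the same three properties.

Iterating $T$ produces a weighted sum of past noise terms, which the next lemma controls.

\begin{lemma}\label{lem:noise}
Let $1=\alpha_0\ge\alpha_1\ge\dots\ge0$ be constants with finite sum $K$. For all $t\ge1$ and $y>0$,
\[
\mathbb P\Big\{\sum_{s=1}^t\alpha_{t-s}W(s)>\frac{2CKy}{\sqrt t}\Big\}\le2\phi e^{-y^2/2}.
\]
\end{lemma}

Together, these two lemmas reduce the estimation problem to a property of the deterministic vectors $T^m\one$. We use the convention $0^0=1$.

\begin{lemma}\label{lem:main}
Suppose that $T\one\le\one$ and $T^L\one\le(1-\delta)\one$ for an integer $L\ge1$ and some $\delta\in(0,1]$. Then $E(t)\to0$ almost surely. For all $t\ge1$, $\epsilon>0$ and $\lambda\in[1-\delta/L,1)$, with probability at least $1-p(\lambda,t,\epsilon)$,
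\begin{equation}\label{eq:main}
E(t)\le(1-\delta)^{\lfloor t/L\rfloor}E(0)+\sqrt2\kappa\epsilon .
\end{equation}
\end{lemma}

\section{Finite-time Guarantee for Complete Networks}
The observability condition is that of \cite[Assumption 1]{SS}.

\begin{assumption}\label{ass:complete}
$\displaystyle\rho:=\max_{1\le k\le d}\frac1{\phi-b}\sum_{j\in\G}a_{jk}<1$.
\end{assumption}

\begin{theorem}\label{thm:complete}
On a complete network satisfying Assumption \ref{ass:complete}, $E(t)\to0$ almost surely. For all $t\ge1$ and $\epsilon>0$, with probability at least $1-p(\rho,t,\epsilon)$,
\[
E(t)\le\rho^tE(0)+\sqrt2\kappa\epsilon .
\]
\end{theorem}

In particular, \eqref{eq:target} holds with $\lambda=\rho$, which proves \cite[Theorem 1]{SS}.\footnote{The convention $n\ge2$ is needed for \eqref{eq:target} itself. A lone agent with $d=1$, $H_1=1$ and noise $\pm C$ has $\rho=0$ and $E(1)=C$, which contradicts \eqref{eq:target} for $\epsilon<C$. Our bound \eqref{eq:y} and almost sure convergence hold for $n=1$ as well.}

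\section{Finite-time Guarantees for Incomplete Networks}

\subsection{Reduced Graphs}
The condition on the network is phrased in terms of the following subgraphs.

\begin{definition}[\cite{VTL,SS}]
A \emph{reduced graph} is formed from the subgraph induced on $\G$ by deleting at most $b$ incoming links at each node. A \emph{source component} is a strongly connected component that no link enters from outside. The number of reduced graphs is denoted by $\xi$.
\end{definition}

\begin{definition}
A good agent $i$ is an \emph{anchor} if, for each coordinate $k$, at least $b+1$ agents $j\in\G_i$ have $a_{jk}<1$.
\end{definition}

\begin{assumption}\label{ass:general}
We have $a_{jk}\le1$ for all $j\in\G$ and all $k$, and every source component of every reduced graph contains an anchor.
\end{assumption}

These are the hypotheses of \cite[Theorem 3]{SS}, except that we do not require the source component to be unique.

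\subsection{Correctness of the Algorithm}
Let $\rho_0$ be the largest of the numbers $a_{jk}$, $j\in\G$, that are less than $1$. There is such a number because there is an anchor. Put
\[
\delta_m=\frac{1-\rho_0}{(\phi-b)^m},\qquad m\ge0 .
\]

\begin{lemma}\label{lem:spread}
Under Assumption \ref{ass:general}, $T\one\le\one$ and $T^\phi\one\le(1-\delta_\phi)\one$.
\end{lemma}

Thus \eqref{eq:main} holds with $L=\phi$ and $\delta=\delta_\phi$, a guarantee in which $\xi$ does not appear. Weakening it to the constants of \cite{SS} gives the following.

\begin{theorem}\label{thm:general}
Under Assumption \ref{ass:general}, $E(t)\to0$ almost surely. Set
\[
\gamma=1-\frac{1-\rho_0}{(2(\phi-b))^{\xi\phi}},\qquad\lambda=\gamma^{1/(\xi\phi)} .
\]
For all $t\ge1$ and $\epsilon>0$, with probability at least $1-p(\lambda,t,\epsilon)$,
\[
E(t)\le
\begin{cases}
\lambda^tE(0)+\sqrt2\kappa\epsilon,& t\ge\phi,\\
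E(0)+\sqrt2\kappa\epsilon,& t<\phi .
\end{cases}
\]
\end{theorem}

For $t\ge\phi$, this gives \eqref{eq:target} exactly as printed in \cite[Theorem 3]{SS}. For every $t\ge1$, it gives \eqref{eq:target} with $\gamma^{\lfloor t/(\xi\phi)\rfloor}$ as the coefficient of $E(0)$. That is the coefficient derived in the proof in \cite{SS}, where the floor is afterwards dropped for convenience.

\begin{remark}[The printed inequality can fail at every $t<\phi$]
Take $b=0$, $d=2$ and the directed cycle $1\to2\to\dots\to n\to1$ with $n=\phi\ge3$. Let $H_1=(1,0)$, $H_2=(1,-1)$, $H_n=(0,1)$, and $H_j=0$ otherwise. All $a_{jk}$ lie in $\{0,1\}$, agent $1$ is an anchor, and the cycle is the only reduced graph. So the hypotheses of \cite[Theorem 3]{SS} hold.

Let $\theta^*=0$, let the noise be zero, and start every agent at $(1,1)$. Then $x_2(1)=(\frac12,1)$. The gradient step of agent $2$ swaps the coordinates, so $z_2^1(1)=z_2^1(2)=1$. The gradient steps of agents $j\ge3$ preserve the first coordinate, so induction on $j\ge3$ gives $x_j^1(t)=1$ for $t\le j-1$. Hence $E(t)\ge1$ for $1\le t<\phi$. But the right side of \eqref{eq:target} is $\lambda^t+\phi\epsilon<1$ for small $\epsilon$, and $p(\lambda,t,\epsilon)<1$ if $C$ is then chosen small enough.
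\end{remark}

\section{Conclusion}
We proved the guarantees of \cite{SS} for complete and incomplete networks by comparing the estimation errors with one deterministic map. The two cases differ only in whether this map is shown to contract after one step or after $\phi$ steps. The resulting bounds improve on the original ones, apart from a necessary correction before time $\phi$. Lemma \ref{lem:main} applies to any network, so a sharper estimate of $T^L\one$ for a particular topology would immediately give a sharper finite-time guarantee.

\appendix

\section*{Proof of Lemma \ref{lem:trim}}
Subtract $\theta^*_k$ from the values that agent $i$ collects in coordinate $k$, and sort the results as $v_1\le\dots\le v_\nu$. Sort those that come from good agents as $g_1\le\dots\le g_q$, where $q=|\G_i|\ge\nu-b$. For $r\le q$, at least $r$ of the values are at most $g_r$, so $v_r\le g_r$. Hence
\[
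x_i^k(t)-\theta^*_k=\frac1{\nu-2b}\sum_{r=b+1}^{\nu-b}v_r
\le\frac1{\nu-2b}\sum_{r=b+1}^{\nu-b}g_r
\le\frac1{q-b}\sum_{r=b+1}^{q}g_r .
\]
The last step holds because each added term is at least as large as all the earlier ones. The final expression is a mean of $z_j^k(t)-\theta^*_k$ over $|\G_i|-b$ members of $\G_i$, so it is at most the right side of the lemma. Negating all values negates the trimmed mean, so the same bound holds for $\theta_k^*-x_i^k(t)$. \hfill$\square$

\section*{Proof of Lemma \ref{lem:noise}}
We first show that, for a fixed vector $x$ and a mean-zero random vector $w$ with $\|w\|_2\le c$,
\begin{equation}\label{eq:cosh}
\Ex\cosh\|x+w\|_2\le\cosh\|x\|_2\,\cosh c .
\end{equation}
We have $\|x+w\|_2^2\le Z:=\|x\|_2^2+2\langle x,w\rangle+c^2$. The variable $Z$ lies between $(\|x\|_2-c)^2$ and $(\|x\|_2+c)^2$, and its mean is their midpoint. The function $\cosh\sqrt r=\sum_{l\ge0}r^l/(2l)!$ is increasing and convex for $r\ge0$. Bounding it by its chord gives
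\[
\Ex\cosh\|x+w\|_2\le\Ex\cosh\sqrt Z\le\tfrac12\cosh(\|x\|_2-c)+\tfrac12\cosh(\|x\|_2+c),
\]
which is \eqref{eq:cosh}.

Apply \eqref{eq:cosh} successively to the independent increments $y\,w_j(r)/(C\sqrt s)$, $r=1,\dots,s$, with $c=y/\sqrt s$. Since $\cosh c\le e^{c^2/2}$, we get $\Ex\cosh(y\sqrt s\,\|\bar w_j(s)\|_2/C)\le e^{y^2/2}$. Using $e^u\le2\cosh u$ and summing over $j\in\G$, we see that $X_s=\sqrt s\,W(s)/C$ satisfies
\[
\Ex\, e^{yX_s}\le2\phi e^{y^2/2}.
\]
Put $S=\sum_{s=1}^t\alpha_{t-s}/\sqrt s$. Then $X=\frac1{CS}\sum_{s=1}^t\alpha_{t-s}W(s)$ is a convex combination of $X_1,\dots,X_t$ with deterministic weights. By convexity $\Ex\,e^{yX}\le2\phi e^{y^2/2}$, and Markov's inequality gives $\mathbb P\{X>y\}\le2\phi e^{-y^2/2}$.

It remains to bound $S$. As $s$ increases, $\alpha_{t-s}$ is nondecreasing and $1/\sqrt s$ decreases. Chebyshev's sum inequality therefore gives
\[
S\le\frac1t\Big(\sum_{s=1}^t\alpha_{t-s}\Big)\Big(\sum_{s=1}^t\frac1{\sqrt s}\Big)\le\frac{2K}{\sqrt t},
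\]
and the lemma follows. \hfill$\square$

\section*{Proof of Lemma \ref{lem:main}}
For a good agent $j$, the gradient step reads
\[
z_j(t)-\theta^*=(I-H_j^\top H_j)(x_j(t-1)-\theta^*)+H_j^\top\bar w_j(t).
\]
Put $h_{jk}=\|H_je_k\|_2$. Since $I-H_j^\top H_j$ is symmetric,
\begin{equation}\label{eq:step}
|z_j^k(t)-\theta_k^*|\le a_{jk}E_j(t-1)+h_{jk}W(t).
\end{equation}
Here $h_{jk}\le C_0$ and $h_{jk}^2=1-(I-H_j^\top H_j)_{kk}\le1+a_{jk}$. Because $T\one\le\one$, the mean of $h_{jk}^2$ over any set $B$ in the definition of $U_i$ is at most $2$. By Cauchy--Schwarz, $U_i((h_{jk})_j)\le\kappa$.

Write $\mathbf E(t)=(E_i(t))_{i\in\G}$. Insert \eqref{eq:step} into Lemma \ref{lem:trim} and maximize over $k$ to obtain
\[
\mathbf E(t)\le T\mathbf E(t-1)+\kappa W(t)\one .
\]
Induction on $t$, using \eqref{eq:sublinear}, gives
\[
\mathbf E(t)\le E(0)\,T^t\one+\kappa\sum_{s=1}^tW(s)\,T^{t-s}\one .
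\]
By the hypotheses and \eqref{eq:sublinear}, $T^m\one\le\alpha_m\one$ with $\alpha_m=(1-\delta)^{\lfloor m/L\rfloor}$. These numbers sum to $L/\delta$. So by Lemma \ref{lem:noise}, with probability at least $1-2\phi e^{-y^2/2}$,
\begin{equation}\label{eq:y}
E(t)\le(1-\delta)^{\lfloor t/L\rfloor}E(0)+\frac{2\kappa CLy}{\delta\sqrt t}.
\end{equation}

Both conclusions follow by choosing $y$. For $y=2\sqrt{\log t}$ with $t\ge2$, the right side of \eqref{eq:y} tends to zero and the failure probabilities $2\phi/t^2$ are summable. The Borel--Cantelli lemma gives $E(t)\to0$ almost surely.

For $y=\epsilon(1-\lambda)\sqrt t/(\sqrt2C)$, the last term of \eqref{eq:y} is at most $\sqrt2\kappa\epsilon$, because $1-\lambda\le\delta/L$. With this choice, $p:=p(\lambda,t,\epsilon)=\phi e^{-y^2/4}$. If $p>1$ there is nothing to prove. Otherwise $\phi\ge2$ gives $2\phi e^{-y^2/2}\le p^2\le p$, which proves \eqref{eq:main}. \hfill$\square$

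\section*{Proof of Theorem \ref{thm:complete}}
On a complete network $\G_i=\G$, so every set $B$ in the definition of $U_i$ has $\phi-b$ elements. Since $a_{jk}\ge0$, we get $T\one\le\rho\one$. Apply Lemma \ref{lem:main} with $L=1$, $\delta=1-\rho$ and $\lambda=\rho$. \hfill$\square$

\section*{Proof of Lemma \ref{lem:spread}}
We number the good agents $1,\dots,\phi$ so that each is an anchor or has at least $b+1$ in-neighbors with smaller numbers. Suppose some agents, possibly none, have been numbered, and let $R\ne\emptyset$ be the set of remaining good agents. If an agent of $R$ has at least $b+1$ numbered in-neighbors, number it next. If not, deleting all links from numbered agents to $R$ produces a reduced graph in which no link enters $R$. Then $R$ contains a source component of that graph, and hence an anchor, which we number next.

Since all $a_{jk}\le1$, we have $T\one\le\one$, and so $T^m\one\le\one$ for all $m$. We prove by induction on $m\le\phi$ that
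\begin{equation}\label{eq:ind}
(T^m\one)_i\le1-\delta_m\qquad\text{for all }i\le m .
\end{equation}
For $m=0$ there is nothing to prove. Let $m\ge1$ and $u=T^{m-1}\one$, and fix $i\le m$ and a coordinate $k$. The numbers $a_{jk}u_j$, $j\in\G_i$, are all at most $1$, and at least $b+1$ of them are at most $1-\delta_{m-1}$. If $i$ is an anchor, this holds because $\rho_0\le1-\delta_{m-1}$. Otherwise it follows from the induction hypothesis, applied to $b+1$ in-neighbors $j<i$.

A set $B$ in the definition of $U_i$ omits only $b$ members of $\G_i$, so it contains one of these $b+1$ indices. As $|B|\le\phi-b$, the mean of $a_{jk}u_j$ over $B$ is at most $1-\delta_{m-1}/(\phi-b)=1-\delta_m$. This proves \eqref{eq:ind}, and the case $m=\phi$ is the lemma. \hfill$\square$

\section*{Proof of Theorem \ref{thm:general}}
By Lemma \ref{lem:spread}, Lemma \ref{lem:main} applies with $L=\phi$ and $\delta=\delta_\phi$. This gives almost sure convergence, and it remains to compare constants.

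Since $\xi\ge1$ and $\phi\ge2$, we have $1-\gamma\le\delta/4$. Using $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\lambda^\phi=\gamma^{1/\xi}\ge\gamma\ge1-\delta/4\ge e^{-\delta/2}.
\]
Thus $\lambda\ge e^{-\delta/(2\phi)}\ge1-\delta/\phi$, and \eqref{eq:main} holds with probability at least $1-p(\lambda,t,\epsilon)$. For $t<\phi$, the coefficient of $E(0)$ in \eqref{eq:main} is $1$. For $t\ge\phi$, we have $\lfloor t/\phi\rfloor\ge t/(2\phi)$, so this coefficient is at most $e^{-\delta t/(2\phi)}\le\lambda^t$. \hfill$\square$

\end{document}
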